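\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\F{\mathbb{F}}
\def\la{\lambda}
\def\ep{\epsilon}
\def\ii{\mathrm{i}}
\def\K{\mathcal{K}}
\def\Orb{\mathcal{O}}
\def\U{\mathcal{U}}
\def\V{\mathcal{V}}
\def\bmb{\beta_{\mathrm{mb}}}
\def\brp{\beta_{\mathrm{rp}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{On the attainable backward error of minimal bases\\ and root polynomials of matrix pencils}
\author{Claude}
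\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stability question raised in [V. Noferini and P. Van Dooren, On computing root polynomials and minimal bases of matrix pencils, Linear Algebra Appl. 658:86--115, 2023]. We show that no algorithm which returns the monomial coefficients of a minimal basis as floating point numbers can be normwise backward stable, and we determine the exact exponent of the loss. Let $u$ be the unit roundoff. Every complex pencil with $n$ columns and largest right minimal index $\ep$ lies within relative distance $C_nu^{1/(\ep+1)}$ of a pencil with the same right minimal indices and a floating point minimal basis. For every $\ep\ge1$, explicit $(\ep+1)\times(\ep+2)$ pencils show that this exponent cannot be increased. For maximal sets of root polynomials at the eigenvalue $0$, with largest order $k\ge3$, we prove that the best exponent valid for all sizes lies between $1/(2k-1)$ and $4/(k-2)$. This excludes backward stability for $k\ge7$. The upper bounds are existence results, while the lower bounds hold whatever precision is used inside the algorithm.
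\end{abstract}

\textbf{Keywords:} Minimal basis, root polynomial, matrix pencil, staircase form, backward error, floating point arithmetic, lower bound

\textbf{MSC:} 15A21, 15A22, 65F15, 65G50

\section{Introduction}

Two families of polynomial vectors describe the right eigenstructure of a matrix pencil
\[ L(\la)=A+\la E\in\C[\la]^{m\times n}. \]
The degrees of a \emph{minimal basis} \cite{For75} are the minimal indices, and the orders of a maximal set of \emph{root polynomials} \cite{DopN} are the partial multiplicities of an eigenvalue. These integers can be found in a backward stable way by the staircase algorithm \cite{vd79}, and this property carries over to polynomial matrices through suitable linearizations \cite{DLPVD}. Noferini and Van Dooren \cite{NVD} showed how to recover the vectors themselves from the staircase form at cubic cost. They observed residuals close to the machine precision, suggested iterative refinement, possibly in extended precision, and left the stability of the complete method open. Their construction has since been applied in data-driven control \cite{RSW}.

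It is therefore natural to ask how far such a method can be improved. Can the computed vectors be made exact for a pencil close to $L(\la)$, and how close? We answer this by looking at the set of all possible outputs, so that our lower bounds apply to every algorithm. We assume that a polynomial vector is returned through its coefficients in the basis $1,\la,\la^2,\ldots$, stored as floating point numbers with unit roundoff $u$. As in \cite{NVD}, the eigenvalue of interest has been shifted to $0$. Perturbations are complex, and distances are normwise and relative. We prove the following.
\begin{enumerate}
\item For every $\ep\ge1$ there is a real $(\ep+1)\times(\ep+2)$ pencil with right minimal index $\ep$ such that no pencil within distance $c\,\ep^{-2}u^{1/(\ep+1)}$, of any Kronecker structure, has a floating point minimal basis. Here $c>0$ is an absolute constant.
\item This exponent is optimal. If $\ep$ is the largest right minimal index of $L(\la)$, then a perturbation of size $C_nu^{1/(\ep+1)}$ that preserves the right minimal indices always suffices. For a single right minimal index, any $C_n>28$ will do.
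\item Let $k$ be the largest partial multiplicity of the eigenvalue $0$. A perturbation of order $u^{1/(2k-1)}$ that preserves the partial multiplicities always yields a floating point maximal set of root polynomials. Order $u^{1/k}$ suffices if $\dim\ker A=1$. For $k\ge3$ and small $u$, there are regular pencils of size $4k^2+k$ for which order $u^{4/(k-2)}$ is necessary.
\end{enumerate}
For root polynomials we thus find the exponent only up to a constant factor. In both problems, the number of digits needed for a prescribed small backward error grows linearly with the length of the longest chain. The effect is visible at small sizes: in IEEE double precision there is a $7\times8$ pencil for which every output has backward error above $3\cdot10^{-6}$, although the rounded exact minimal basis has a residual below $u$.

The closest earlier result that we know is due to Mastronardi and Van Dooren \cite{MVD}. They used the spacing of floating point numbers to show that the roots of a scalar quadratic can force an \emph{elementwise} backward error of order $\sqrt u$; normwise stability remains possible in their problem. Our lower bounds rest on the same principle, which is that of Liouville's inequality: a nonzero quantity on a grid cannot be too small. Other related work concerns different questions. The sensitivity of minimal bases is analyzed in \cite{VDD}. Backward errors of a given approximate invariant pair, or of a given set of eigenpairs, are estimated in \cite{BBS,GR}. The bit complexity of forward approximations to a Jordan basis is bounded in \cite{DKRS}. We are not aware of earlier bounds on the smallest backward error over all floating point minimal bases or root polynomials.

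Section \ref{Sec:Background} collects the definitions and the known results that we need. The lower bounds are proved in Section \ref{Sec:MB} for minimal bases and in Section \ref{Sec:RP} for root polynomials. In Section \ref{Sec:Upper} we derive the upper bounds from the staircase form. Section \ref{Sec:Numerics} contains an example and the consequences for the working precision, and Section \ref{Sec:Conclusion} lists what remains open.

\section{Background and definitions}\label{Sec:Background}

For constant vectors and matrices, $\|\cdot\|$ denotes the Euclidean and the spectral norm. For pencils we set $\|A+\la E\|:=\max(\|A\|,\|E\|)$. We write $\|L\|$ for this number and $\|L(\la)\|$ for the norm of the value at a point $\la$.

\subsection{Minimal bases and root polynomials}

A (right) minimal basis of $L(\la)$ is a polynomial basis $N(\la)$ of its right null space over $\C(\la)$ with the least possible sum of column degrees. These degrees are the right minimal indices. The matrix $N(\mu)$ has full column rank for every $\mu\in\C$. Every polynomial null vector of degree at most $j$ is a unique combination of the columns of $N(\la)$, with polynomial coefficients, in which each term has degree at most $j$ \cite{For75}.

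A polynomial vector $x(\la)$ is a root polynomial of order $k\ge1$ at $0$ if $x(0)\notin\range N(0)$ and $L(\la)x(\la)=\la^kv(\la)$ with $v(\la)$ polynomial and $v(0)\neq0$. A set of root polynomials is complete if their values at $0$ extend the columns of $N(0)$ to a basis of $\ker A$. We use the following characterization of maximal sets.

\begin{theorem}[{\cite[Theorem 4.1]{DopN}}]\label{th:maximal}
A complete set of root polynomials at $0$, listed by nonincreasing order, is maximal if and only if its orders are the nonzero partial multiplicities of the eigenvalue $0$.
\end{theorem}

\subsection{The staircase form}

By \cite{vd79}, every pencil is unitarily equivalent to one of the form
\begin{equation}\label{stair}
\left[\begin{array}{cccc|c}
\la E_{1,1}&A_{1,2}+\la E_{1,2}&\cdots&A_{1,d}+\la E_{1,d}&\times\\
&\la E_{2,2}&\ddots&\vdots&\vdots\\
&&\ddots&A_{d-1,d}+\la E_{d-1,d}&\times\\
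&&&\la E_{d,d}&\times\\ \hline
&&&&A_r+\la E_r
\end{array}\right].
\end{equation}
The stairs $E_{i,i}\in\C^{s_i\times t_i}$ have full row rank, while the stairs $A_{i,i+1}$ and the matrix $A_r$ have full column rank. Put $t_{d+1}:=0$. Any pencil of this form has $t_i-s_i$ right minimal indices equal to $i-1$, and $s_i-t_{i+1}$ partial multiplicities at $0$ equal to $i$. The Wong subspaces
\[ \U_0=\{0\},\qquad \V_i=\{v \mid Av\in\U_{i-1}\},\qquad \U_i=E\V_i \]
consist of the vectors supported in the first $i$ blocks. Their dimensions are invariant under strict equivalence.

The right singular part can also be split off by a unitary equivalence \cite{vd79}, which gives
\begin{equation}\label{split}
\begin{bmatrix}P(\la)&\times\\0&R(\la)\end{bmatrix}.
\end{equation}
Here $P(\la)$ has only right singular Kronecker blocks and $R(\la)$ has a trivial right null space. The minimal bases of \eqref{split} are those of $P(\la)$, padded with zeros.

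\subsection{Floating point numbers and attainable backward errors}

We fix a number of bits $t\ge7$ and set
\[ \F:=\{M2^e \mid M,e\in\Z,\ |M|<2^t\},\qquad u:=2^{-t}. \]
Bounding the exponent $e$ would only remove possible outputs, so our lower bounds remain valid in that case. A vector, matrix or polynomial is \emph{representable} if all its scalar coefficients lie in $\F+\ii\F$. Rounding to nearest satisfies $\|\fl(v)-v\|\le u\|v\|$ for all $v\in\C^n$.

\begin{lemma}\label{lem:grid}
For every $\gamma>0$ there is a number $g>u\gamma$ such that all elements of $\F$ of modulus at least $\gamma$ belong to $g\Z$.
\end{lemma}
\begin{proof}
If $|M|2^e\ge\gamma$ and $|M|<2^t$, then $2^e>u\gamma$. Take for $g$ the least power of two that exceeds $u\gamma$.
\end{proof}

\begin{definition}
Let $L(\la)\ne0$. The attainable backward error $\bmb(L)$ is the infimum of $\|\Delta\|/\|L\|$ over all complex pencils $\Delta(\la)$ such that $L+\Delta$ has the same right minimal indices as $L$ and a representable minimal basis. The number $\brp(L)$ is defined in the same way, requiring instead the same nonzero partial multiplicities at $0$ and a representable maximal set of root polynomials at $0$.
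\end{definition}

Both numbers are at most $1$, since $L+\Delta$ may be a tiny multiple of the Kronecker form of $L$. The requirement that the indices be preserved strengthens the upper bounds. The lower bounds will be proved under weaker requirements.

\section{A lower bound for minimal bases}\label{Sec:MB}

We build a null vector with two entries whose coefficients are all of moderate size, but whose values at $\la=-1$ differ by a tiny nonzero amount. The difficulty is to make this survive perturbations of the pencil that are far larger than that amount.

Let $\ep\ge1$, $h:=\ep+1$ and $0<\delta<1$. We index columns by $0,\ldots,h$ and define
\begin{equation}\label{K}
K(\la):=\left[\begin{array}{cccc|c}
-\delta&1+\la&&&\\
&\ddots&\ddots&&\\
&&-\delta&1+\la&\\ \hline
&&&&2+\la
\end{array}\right]\in\C[\la]^{h\times(h+1)}.
\end{equation}
Let $x=Vz$ be the change of coordinates
\[ x_0=z_0+z_\ep,\qquad x_j=z_j\quad(1\le j\le\ep),\qquad x_h=z_0+(1+\delta)z_\ep+z_h, \]
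which satisfies $\|V\|\le3$, and set $L_{\ep,\delta}(\la):=K(\la)V^{-1}$. This pencil has the single right minimal index $\ep$. A minimal basis is given by
\begin{equation}\label{exact}
x_0=(1+\la)^\ep+\delta^\ep,\qquad x_j=\delta^j(1+\la)^{\ep-j}\quad(1\le j\le\ep),\qquad x_h=x_0+\delta^{h}.
\end{equation}

\begin{theorem}\label{th:mblower}
Suppose that $\delta\le1/(32h)$ and $\delta^h\le u/4$. Then no pencil $L_{\ep,\delta}+\Delta$ with
\[ \|\Delta\|\le\frac{\delta}{60h} \]
has a representable minimal basis.
\end{theorem}
\begin{proof}
Put $\theta:=1/(20h)\le1/40$ and $r:=1/(8h)$, so that $4\delta\le r\le1/16$. We have $(L_{\ep,\delta}+\Delta)V=K+\Gamma$ with $\|\Gamma\|\le\theta\delta$. Let $v_j(\la)$ be $(-1)^j$ times the minor of $K+\Gamma$ obtained by deleting column $j$, so that $(K+\Gamma)v=0$. The first and last entries of $Vv$ are
\[ a:=v_0+v_\ep,\qquad b:=v_0+(1+\delta)v_\ep+v_h. \]
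For $j=1,2$, let $\mathcal D_j$ be the open disc with centre $-j$ and radius $r$. We use the bound $|\det(I_h+G)-1|\le e^{h\|G\|}-1$, and argue in five steps.

\begin{enumerate}
\item \emph{Leading coefficients.} The coefficient of $\la^h$ in $v$ is the vector of signed minors of $[\,0\;\;I_h\,]+\Gamma_1$, where $h\|\Gamma_1\|\le h\theta\delta\le1/1280$. Its first entry is within $10^{-3}$ of $1$. It lies in the kernel of this matrix, so its other entries have modulus at most $10^{-3}$. Hence $a$ and $b$ have degree $h$, with leading coefficients within $0.01$ of $1$.

\item \emph{Zeros of $a$ and $b$.} Let $\la\notin\mathcal D_1\cup\mathcal D_2$ and $\rho:=\min(|\la+1|,|\la+2|)\ge4\delta$. Write
\[ K(\la)+\Gamma(\la)=[\,0\;\;D\,]+G,\qquad D:=\diag\big((1+\la)I_\ep,\,2+\la\big). \]
Since $1+|\la|\le3+\rho$, we have $\|G\|\le\delta+\theta\delta(3+\rho)\le(1/4+\theta)\rho$. Thus $\|D^{-1}G\|\le0.275$. Every kernel vector $z=(z_0,z')$ then satisfies $\|z'\|\le0.275\|z\|$, and so $\|z'\|\le0.3|z_0|$. The kernel is therefore one-dimensional, which gives $v(\la)\ne0$. The same inequality now gives $a(\la)\neq0$ and $b(\la)\ne0$.

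This argument and step 1 apply to $\tau\Gamma$ for every $\tau\in[0,1]$. By continuity, the number of zeros in each disc is the same as for $\Gamma=0$, when
\[ a=\big((1+\la)^\ep+\delta^\ep\big)(2+\la),\qquad b=\big((1+\la)^\ep+(1+\delta)\delta^\ep\big)(2+\la). \]
So each of $a$ and $b$ has $\ep$ zeros in $\mathcal D_1$ and one zero in $\mathcal D_2$, counting multiplicities.

\item \emph{The minimal bases.} Let $B(\la)$ be the leading $\ep\times h$ block of \eqref{K}. The matrix $B(\la)B(\la)^*$ is tridiagonal Toeplitz, and its least eigenvalue is
\[ \delta^2+|1+\la|^2-2\delta|1+\la|\cos(\pi/h)\ \ge\ \delta^2\sin^2(\pi/h)\ \ge\ (2\delta/h)^2. \]
For $\la\in\mathcal D_1$ this gives $\sigma_{\min}(K(\la))\ge2\delta/h>3\theta\delta\ge\|\Gamma(\la)\|$, and hence $v(\la)\ne0$. By step 2, the monic greatest common divisor $q$ of the entries of $v$ is either $1$ or $\la-\zeta$ with $\zeta\in\mathcal D_2$. In both cases $|q(-1)-1|<r$. The minimal bases of $L_{\ep,\delta}+\Delta$ are exactly the vectors
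\[ x=c\,Vv/q,\qquad c\in\C\setminus\{0\}. \]

\item \emph{The value at $-1$.} Column $\ep$ of $K(-1)$ is zero, and the other columns form $\diag(-\delta I_\ep,1)$. Since $\|\Gamma(-1)\|\le2\theta\delta$,
\[ |\delta^{-\ep}v_\ep(-1)-1|\le e^{2h\theta}-1<0.106. \]
The equation $(K+\Gamma)v=0$ at $-1$ shows that the remaining entries of $v(-1)$ form a vector of norm at most $2\theta\|v(-1)\|$. Its last row then gives
\[ |v_h(-1)|\le2\theta\delta\|v(-1)\|\le0.051\,\delta\,|v_\ep(-1)|. \]
As $b-a=\delta v_\ep+v_h$, we find $|\delta^{-h}(b-a)(-1)-1|<0.163$. Dividing by $q(-1)$,
\begin{equation}\label{gap}
x_h(-1)-x_0(-1)=c\,\delta^h(1+\xi),\qquad|\xi|<1/4.
\end{equation}

\item \emph{The grid.} Suppose that $x$ is representable. Multiplying by a power of $\ii$, we may assume $|\arg c|\le\pi/4$. Each coefficient of $a/q$ or $b/q$, up to the degree of that polynomial, is a nonempty sum of terms of the following kind: the leading coefficient times at most $h$ numbers, each within $r$ of $1$ or of $2$. Such a term has modulus at least $0.99(1-r)^h>0.86$. Its argument is at most $\arcsin0.01+h\arcsin r<0.14$ in absolute value. All these coefficients of $x_0$ and $x_h$ therefore have real part at least
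\[ 0.86\cos(\pi/4+0.14)\,|c|>|c|/2. \]
By Lemma \ref{lem:grid}, the real part of the left hand side of \eqref{gap} lies in $g\Z$ for some $g>u|c|/2$. The real part of the right hand side is positive and at most $\frac54|c|\delta^h\le\frac5{16}u|c|$. This is a contradiction. \qedhere
\end{enumerate}
\end{proof}

\begin{corollary}\label{cor:mblower}
For every $\ep\ge1$ there is a real representable $(\ep+1)\times(\ep+2)$ pencil $L(\la)$ with the single right minimal index $\ep$ such that
\[ \bmb(L)\ge\frac{u^{1/(\ep+1)}}{11520\,(\ep+1)^2}. \]
The bound remains true if the perturbation is allowed to change the minimal index.
\end{corollary}
\begin{proof}
Let $\delta$ be the largest power of two allowed in Theorem \ref{th:mblower}. Then $\delta\ge u^{1/h}/(64h)$. The nonzero coefficients of $L_{\ep,\delta}$ are signed powers of two, apart from one coefficient $1+\delta$ when $\ep=1$, which is in $\F$ because $t\ge7$. Finally, $\|L_{\ep,\delta}\|\le2\sqrt2+4\delta<3$.
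\end{proof}

\begin{remark}\label{rem:generic}
The conclusion of Theorem \ref{th:mblower} holds, with half the radius, for every pencil within distance $\delta/(120h)$ of $L_{\ep,\delta}$. Almost all these pencils have the generic structure, a single right minimal index $h$, which is stable under sufficiently small perturbations. The obstruction is thus present on an open set of inputs.
\end{remark}

\section{A lower bound for root polynomials}\label{Sec:RP}

A root polynomial may be multiplied by any scalar polynomial $p(\la)$ with $p(0)\ne0$. This freedom destroys a linear relation such as \eqref{gap}. We use instead a determinant formed from the first $k$ coefficient vectors, on which $p(\la)$ acts only through $p(0)$. Two difficulties remain, because small floating point numbers lie on fine grids. The multiplier can make whole coefficient vectors small, and single entries of a vector can be small as well. We treat these in turn.

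\subsection{The effect of a scalar multiplier}

Let $f:=\la/(1-\la)$. Given $p(\la)$, let $a_{i,j}$ be the coefficient of $\la^j$ in the power series $pf^i$, and set
\begin{equation}\label{Z}
Z:=[\,\delta^ia_{i,j}\,]_{i,j=0}^{k-1}.
\end{equation}
This matrix is upper triangular, with $\det Z=p(0)^k\delta^{k(k-1)/2}$. The next lemma shows that the product of its column norms is much larger than its determinant when $k\ge3$ and $\delta$ is small. The proof counts sign changes, as in the classical proof of Descartes' rule.

\begin{lemma}\label{lem:multiplier}
There is $\gamma_1>0$, depending only on $k$, such that for all $0<\delta\le1$ and all $p(\la)$ with $p(0)\ne0$ the columns $Z_j$ of \eqref{Z} satisfy
\[ \prod_{j=0}^{k-1}\|Z_j\|\ge\gamma_1^k\,|p(0)|^k\,\delta^{k^2/4}. \]
\end{lemma}
\begin{proof}
We may take $p(0)=1$, so that $a_{j,j}=1$. Suppose first that $p$ is real, and let $o_j$ be the least $i$ with $a_{i,j}\ne0$. We claim that
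\begin{equation}\label{orders}
o_0+\cdots+o_{k-1}\le k^2/4.
\end{equation}
The identity $(1-\la)f^i=\la f^{i-1}$ gives
\begin{equation}\label{pascal}
a_{i,j+1}=a_{i-1,j}+a_{i,j}\qquad(i\ge1).
\end{equation}
Let $S_j$ be the number of sign changes in $a_{0,j},a_{1,j},\ldots$, ignoring zeros. Inserting between two neighbours their sum does not change such a count, and deleting terms cannot increase it. Hence $S_{j+1}\le S_j$ if $a_{0,j+1}=0$, and $S_{j+1}\le S_j+1$ otherwise. Let $\nu$ be the number of indices $0\le j<k$ with $a_{0,j}\ne0$. Since $S_0=0$ and $a_{0,0}=1$, we get $S_j\le\nu-1$ for all $j<k$.

We now show by induction that $o_j\le\nu$ for $j<k$. We have $o_0=0$. If $o_{j+1}=\ell\ge1$, then \eqref{pascal} gives $a_{i,j}=(-1)^ia_{0,j}$ for $i<\ell$. If $a_{0,j}=0$, it follows that $\ell\le o_j\le\nu$. Otherwise $\ell-1\le S_j\le\nu-1$. Only $k-\nu$ of the $o_j$ are nonzero, so their sum is at most $\nu(k-\nu)$. This proves \eqref{orders}.

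Next fix integers $0\le c_j\le j$ with $\sum_jc_j>k^2/4$. As $p$ ranges over the complex polynomials with $p(0)=1$, the vector $(a_{i,j})_{j<k,\,i<c_j}$ ranges over an affine subspace. This subspace does not contain $0$, for otherwise the real part of some $p$ would violate \eqref{orders}. It therefore has positive distance from $0$. There are finitely many choices of the $c_j$, so there is $\gamma_1\in(0,1]$ such that every one of these vectors has an entry of modulus at least $\gamma_1$.

For a given $p$, let now $c_j\le j$ be the least $i$ with $|a_{i,j}|\ge\gamma_1$. Then $\sum_jc_j\le k^2/4$ and $\|Z_j\|\ge\gamma_1\delta^{c_j}$, and the result follows.
\end{proof}

\subsection{Redundant coordinates}

To control single entries, we record each vector of $\C^k$ in many coordinates. Define
\[ W\in\C^{4k^2\times k},\qquad W_{\ell,j}:=(\ell^k+\ii)\,\ell^j\qquad(1\le\ell\le4k^2,\ 0\le j<k). \]

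\begin{lemma}\label{lem:frame}
There is $\gamma_2>0$, depending only on $k$, such that every matrix $\tilde W$ with $\|\tilde W-W\|\le\gamma_2$ has the following properties.
\begin{enumerate}
\item Any $k$ rows of $\tilde W$ are linearly independent.
\item For every $v\in\C^k$, all but at most $4k-2$ entries of $\tilde Wv$ have both real and imaginary part of modulus at least $\gamma_2\|v\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Any $k$ rows of $W$ form a Vandermonde matrix with scaled rows, so the first property holds near $W$. For a unit vector $v$, write $\sum_jv_j\ell^j=\varphi(\ell)+\ii\psi(\ell)$, where $\varphi,\psi$ are real polynomials of degree less than $k$, not both zero. The real and imaginary parts of $(Wv)_\ell$ are
\[ \ell^k\varphi(\ell)-\psi(\ell)\qquad\text{and}\qquad \ell^k\psi(\ell)+\varphi(\ell). \]
Both are nonzero polynomials in $\ell$ of degree at most $2k-1$. So the $(4k-1)$th smallest of the numbers $\min(|\re(Wv)_\ell|,|\im(Wv)_\ell|)$ is positive. This quantity is continuous in $(W,v)$, and compactness of the unit sphere gives the second property.
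\end{proof}

\subsection{Constructing the pencil}

Let $J$ be the $k\times k$ nilpotent Jordan block, with $Je_0=0$ and $Je_j=e_{j-1}$ for $1\le j<k$. Consider
\begin{equation}\label{rootpencil}
L(\la):=\begin{bmatrix}\delta\la I_k-(1-\la)J&0\\-(1-\la)W&(1-\la)I_{4k^2}\end{bmatrix}.
\end{equation}
Its determinant is $(\delta\la)^k(1-\la)^{4k^2}$, and $\dim\ker L(0)=1$. It is thus regular, and its only nonzero partial multiplicity at $0$ is $k$.

\begin{theorem}\label{th:rplower}
For every $k\ge3$ there is $c_k>0$ such that the following holds for all sufficiently small $u$. There is a representable pencil \eqref{rootpencil} for which the conditions
\[ \|\Delta\|\le c_k\,u^{4/(k-2)}\|L\|,\qquad\big(L(\la)+\Delta(\la)\big)x(\la)\equiv0\bmod\la^k,\qquad x(0)\neq0 \]
have no solution with $x(\la)$ representable. In particular, $\brp(L)\ge c_ku^{4/(k-2)}$.
\end{theorem}
\begin{proof}
All constants in this proof depend only on $k$. Let $0<\delta\le1$ and $\|\Delta\|\le\theta\delta$, where $\theta>0$ is a small constant. Suppose that $x(\la)$ is representable and satisfies the last two conditions. We shall bound $\delta$ from below. Set
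\[ V:=\begin{bmatrix}I&0\\W&I\end{bmatrix},\qquad A_0:=\diag(-J,I),\qquad E_0:=\diag(I_k,0),\qquad\omega:=\delta f. \]
Writing $\Delta V=\Gamma_0+\la\Gamma_1$, we obtain
\[ (L+\Delta)V=(1-\la)\big(A_0+G_0+\omega(E_0+G_1)\big),\qquad G_0:=\Gamma_0,\quad G_1:=(\Gamma_0+\Gamma_1)/\delta. \]
Both $G_0$ and $G_1$ have norm at most $2\|V\|\theta$, independently of $\delta$.

Let $y:=V^{-1}x$ and let $p:=e_0^*y$ be its first entry. The matrix $A_0$ is an isometry on $e_0^\perp$, and $(A_0+G_0)y(0)=0$. Hence $p(0)\ne0$ for small $\theta$. Since $1,\omega,\ldots,\omega^{k-1}$ is a basis of the power series modulo $\la^k$, we can write
\[ y\equiv p\sum_{i=0}^{k-1}y_i\omega^i\bmod\la^k,\qquad\text{with }\ y_i-e_i\perp e_0. \]
Put $y_{-1}=e_{-1}=0$. Comparing powers of $\omega$ and using $A_0e_i+E_0e_{i-1}=0$, we get
\[ A_0(y_i-e_i)=-E_0(y_{i-1}-e_{i-1})-G_0y_i-G_1y_{i-1}\qquad(0\le i<k). \]
The left hand side has norm $\|y_i-e_i\|$, so induction gives $\|y_i-e_i\|=O(\theta)$. We fix $\theta$ so small that
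\[ \tilde W:=[\,W\;\;I\,]\,[\,y_0\;\cdots\;y_{k-1}\,] \]
is within distance $\gamma_2$ of $W$. For $j<k$, the coefficient of $\la^j$ in the last $4k^2$ entries of $x$ is $\tilde WZ_j$, with $Z$ as in \eqref{Z}. Thus $\tilde WZ$ is representable.

For each of the $k$ columns of $\tilde WZ$, discard the exceptional rows of Lemma \ref{lem:frame}. At least $4k^2-k(4k-2)\ge k$ rows are left. Let $\hat W$ consist of $k$ of these rows of $\tilde W$. By Lemma \ref{lem:grid}, column $j$ of $\hat WZ$ has entries in $g_j(\Z+\ii\Z)$ for some $g_j>u\gamma_2\|Z_j\|$. The determinant of $\hat WZ$ is nonzero, so its modulus is at least $\prod_jg_j$. With Lemma \ref{lem:multiplier} this gives
\[ |\det\hat W|\,|p(0)|^k\delta^{k(k-1)/2}\ \ge\ (u\gamma_1\gamma_2)^k\,|p(0)|^k\delta^{k^2/4}. \]
As $|\det\hat W|$ is bounded, it follows that $\delta\ge c\,u^{4/(k-2)}$ for a constant $c>0$.

Now take for $\delta$ the largest power of two smaller than $c\,u^{4/(k-2)}$. For small $u$ we have $\delta\le1$, and \eqref{rootpencil} is representable. No $x(\la)$ as above can then exist for $\|\Delta\|\le\theta\delta$. Since $\|L\|$ is bounded by a constant, the theorem follows.
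\end{proof}

\section{Upper bounds from the staircase form}\label{Sec:Upper}

The upper bounds use two perturbations. The first one makes the coefficient vectors of a solution sufficiently independent. The second one is a change of coordinates, close to the identity, that makes them representable.

\subsection{Rounding one vector at a time}

We call an ordered list of nonzero vectors $v_1,\ldots,v_q\in\C^n$ \emph{$\rho$-separated}, for $\rho>0$, if each $v_\ell$ has distance at least $\rho\|v_\ell\|$ from the span of its predecessors. This notion is unitarily invariant and implies $q\le n$. The following lemma is a floating point version of Babai's nearest plane rounding \cite{Babai}.

\begin{lemma}\label{lem:round}
Let $\|L\|=1$ and $\|L'-L\|\le\eta\le1/4$. Suppose that the nonzero coefficient vectors of a minimal basis of $L'$ form, in some order, a $\rho$-separated list of length $q$, with $qu\le\eta\rho$. Then there is an invertible $T$ such that $L'T^{-1}$ has a representable minimal basis and $\|L'T^{-1}-L\|\le3\eta$. The same holds for maximal sets of root polynomials at $0$.
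\end{lemma}
\begin{proof}
Choose $y_\ell$ with $y_\ell^*v_\ell=1$, $y_\ell^*v_i=0$ for $i<\ell$, and $\|y_\ell\|\le1/(\rho\|v_\ell\|)$. Define
\[ T_0:=I,\qquad T_\ell:=T_{\ell-1}+\big(\fl(T_{\ell-1}v_\ell)-T_{\ell-1}v_\ell\big)y_\ell^*. \]
Step $\ell$ makes the image of $v_\ell$ representable and does not move the earlier images. So $T:=T_q$ maps the given polynomial vectors to representable ones, and these solve the same problem for $L'T^{-1}$.

From $\|T_\ell-T_{\ell-1}\|\le(u/\rho)\|T_{\ell-1}\|$ we get $\|T-I\|\le(1+u/\rho)^q-1\le e^\eta-1<1$. Therefore
\[ \|L'T^{-1}-L'\|\le(1+\eta)\,\frac{e^\eta-1}{2-e^\eta}\le2\eta. \qedhere \]
\end{proof}

We always normalize $\|L\|=1$ below. When we apply the lemma with some value of $\eta$, we may assume $\eta\le1/4$ and conclude that the attainable backward error is at most $4\eta$. Indeed, for $\eta>1/4$ this bound is trivial.

\subsection{Back substitution}

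The next construction is the usual back substitution in a staircase form; see \cite{BV,NVD,RSW} for variants. We need it together with a norm bound. For a pencil of the form \eqref{stair} and $\ell<d$, let
\[ \sigma_\ell:=\sigma_{\min}(E_{\ell,\ell}),\qquad G_\ell:=-E_{\ell,\ell}^\dagger A_{\ell,\ell+1}. \]
Since $E_{\ell,\ell}G_\ell=-A_{\ell,\ell+1}$, the matrix $G_\ell$ has full column rank. Its range is orthogonal to $\ker E_{\ell,\ell}$.

\begin{lemma}\label{lem:back}
Let $L(\la)$ have the form \eqref{stair}, and let $1\le i\le d$ and $c\in\C^{t_i}$. There is a polynomial vector $x^{i,c}(\la)$ of degree at most $i-1$ with the following properties.
\begin{enumerate}
\item Block $i$ of $Lx^{i,c}$ is $\la^iE_{i,i}c$, and all the other blocks vanish.
\item For $1\le j\le i$, the coefficient of $\la^{j-1}$ in $x^{i,c}$ lies in $\V_j$, and its block $j$ is $G_j\cdots G_{i-1}c$.
\item Every coefficient of $x^{i,c}$ has norm at most $\|c\|\prod_{\ell<i}(3\|L\|/\sigma_\ell)$.
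\end{enumerate}
\end{lemma}
\begin{proof}
Let the blocks $x^{(\ell)}$ vanish for $\ell>i$, put $x^{(i)}:=\la^{i-1}c$, and define
\[ x^{(\ell)}:=-\la^{-1}E_{\ell,\ell}^\dagger\sum_{j=\ell+1}^i(A_{\ell,j}+\la E_{\ell,j})\,x^{(j)}\qquad(\ell=i-1,\ldots,1). \]
By induction, $x^{(\ell)}$ has degree at most $i-1$ and is divisible by $\la^{\ell-1}$, and its coefficient of $\la^{\ell-1}$ is $G_\ell\cdots G_{i-1}c$. This gives the second property. The first one follows from $E_{\ell,\ell}E_{\ell,\ell}^\dagger=I$. For $|\la|=1$, adding block $\ell$ multiplies the norm of the vector by at most $1+2\|L\|/\sigma_\ell\le3\|L\|/\sigma_\ell$. Cauchy's estimate gives the third property.
\end{proof}

\begin{theorem}\label{th:rpupper}
Let $L(\la)\neq0$ be an $m\times n$ pencil.
\begin{enumerate}
\item If $0$ is an eigenvalue with largest partial multiplicity $k$, then $\brp(L)\le14\,(nu)^{1/(2k-1)}$.
\item If, in addition, $\dim\ker L(0)=1$, then $\brp(L)\le28\,u^{1/k}$.
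\item If $L(\la)$ has exactly one right minimal index $\ep$, then $\bmb(L)\le28\,u^{1/(\ep+1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
In the staircase form of $L$, raise to $\eta$ every singular value of $E_{\ell,\ell}$ and $A_{\ell,\ell+1}$, for $\ell<k$, that is smaller than $\eta$. The new pencil $L'$ has the same indices $s_i,t_i$, and it satisfies $\|L'-L\|\le\eta$ and $\|L'\|\le2$. All blocks below refer to $L'$.

\begin{enumerate}
\item Let $K_i$ be an orthonormal basis of $\ker E_{i,i}$. Let $C_i$ be an orthonormal basis of the orthogonal complement of $\ker E_{i,i}\oplus\range G_i$ in $\C^{t_i}$, where $G_d$ is empty. These matrices have $t_i-s_i$ and $s_i-t_{i+1}$ columns, respectively. By descending induction, the columns of the matrices $G_1\cdots G_{i-1}[\,K_i\;\;C_i\,]$, for $1\le i\le d$, together form a basis of $\C^{t_1}$. So the values at $0$ of the corresponding vectors $x^{i,c}$ form a basis of $\ker L'(0)$.

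The columns $c$ of the $K_i$ give null vectors. There are as many of them as there are right minimal indices, so their values at $0$ span $\range N(0)$. The columns $c$ of the $C_i$ therefore give a complete set of root polynomials, of which $s_i-t_{i+1}$ have order $i$. This set is maximal by Theorem \ref{th:maximal}.

List its coefficient vectors by increasing power of $\la$. The blocks $j$ of the coefficients of $\la^{j-1}$ are the columns of $H_j$, where
\[ H_k:=C_k,\qquad H_j:=[\,C_j\;\;G_jH_{j+1}\,]. \]
Block $j$ vanishes in the coefficients of lower powers. Each coefficient of $\la^{j-1}$ thus has distance at least $\sigma_{\min}(H_j)$ from the span of its predecessors. The range of $C_j$ is orthogonal to that of $G_j$, and $\sigma_{\min}(G_j)\ge\eta/2$ for $j<k$. Hence $\sigma_{\min}(H_j)\ge(\eta/2)^{k-j}$.

By Lemma \ref{lem:back}, all coefficient vectors have norm at most $(6/\eta)^{k-1}$. The list is therefore $(\eta^2/12)^{k-1}$-separated, and Lemma \ref{lem:round} applies with $\eta=\sqrt{12}\,(nu)^{1/(2k-1)}$.

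\item Now all the stairs are scalars, and $x^{k,1}$ alone is a maximal set. Divide the modulus of block $j$ of its coefficient of $\la^{j-1}$ by the norm bound of Lemma \ref{lem:back}. The quotient is at least
\[ \prod_{\ell=j}^{k-1}\frac{|A_{\ell,\ell+1}|}{\sigma_\ell}\ \prod_{\ell=1}^{k-1}\frac{\sigma_\ell}{6}
=6^{1-k}\prod_{\ell=1}^{j-1}\sigma_\ell\prod_{\ell=j}^{k-1}|A_{\ell,\ell+1}|\ \ge\ (\eta/6)^{k-1}. \]
Lemma \ref{lem:round} applies with $q=k$ and $\eta=7u^{1/k}$, because $7(7/6)^{k-1}\ge k$.

\item Put $k:=\ep+1$ and raise the stairs of the block $P(\la)$ of \eqref{split} in the same way. This block has $t_1=\cdots=t_k=1$, $s_1=\cdots=s_{k-1}=1$ and $s_k=0$. The vector $x^{k,1}$ is a minimal basis, and the estimate of part 2 holds without change. \qedhere
\end{enumerate}
\end{proof}

\subsection{Several minimal indices}

The cancellation of the factors $\sigma_\ell$ in the last proof needs scalar stairs. To reach the exponent $1/(\ep+1)$ in general, we use staircase forms at several expansion points. We then need a single perturbation that keeps the minimal indices and raises the stairs at all these points. We obtain it from a volume argument.

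Let $\mathcal B(z,r)$ be the open Euclidean ball in $\C^N$, and let $\vol_{2D}$ be the $2D$-dimensional Hausdorff measure. In the next statement the lower bound is Lelong's, and the upper bound is the standard bound in terms of the degree.

\begin{theorem}[{\cite{Lelong}, \cite[Chapter 3]{Chirka}}]\label{th:lelong}
Let $\mathcal X\subset\C^N$ be an irreducible algebraic set of dimension $D$. There are constants $a,b>0$ such that
\[ a\,r^{2D}\le\vol_{2D}\big(\mathcal X\cap\mathcal B(z,r)\big)\le b\,r^{2D}\qquad\text{for all } z\in\mathcal X,\ r>0. \]
\end{theorem}

\begin{lemma}\label{lem:escape}
Let $\mathcal X\subset\C^N$ be an irreducible algebraic set and $\mathcal Y$ a proper algebraic subset. There is $\kappa>0$ such that, for all $z\in\mathcal X$ and $\eta>0$, some $z'\in\mathcal X\cap\mathcal B(z,\eta)$ satisfies $\dist(z',\mathcal Y)\ge\kappa\eta$.
\end{lemma}
\begin{proof}
Let $D:=\dim\mathcal X$ and $0<\kappa<1$. Suppose that every point of $\mathcal X\cap\mathcal B(z,\eta)$ has distance less than $\kappa\eta$ from $\mathcal Y$. Each irreducible component $\mathcal Y'$ of $\mathcal Y$ has dimension at most $D-1$. Choose in $\mathcal Y'\cap\mathcal B(z,2\eta)$ a maximal set of points with mutual distances at least $\kappa\eta$. The balls of radius $\kappa\eta/2$ around these points are disjoint, and they lie in the ball of radius $5\eta$ around any one of them. By Theorem \ref{th:lelong}, the number of points, summed over all components, is at most $C\kappa^{-2(D-1)}$, where $C$ depends only on $\mathcal Y$.

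The balls of radius $2\kappa\eta$ around all these points cover $\mathcal X\cap\mathcal B(z,\eta)$. Theorem \ref{th:lelong}, now applied to $\mathcal X$, gives
\[ a\,\eta^{2D}\le C\kappa^{-2(D-1)}\,b\,(2\kappa\eta)^{2D}=4^DCb\,\kappa^2\eta^{2D}. \]
This fails for a sufficiently small $\kappa$ that is independent of $z$ and $\eta$.
\end{proof}

\begin{lemma}\label{lem:stairs}
Let $P(\la)$ have at most $n$ columns and only right singular Kronecker blocks. For every $\eta>0$ there is a strictly equivalent pencil $P'(\la)$ with $\|P'-P\|\le\eta$ and the following property. For every $|\mu|=1$, in any staircase form \eqref{stair} of the pencil $w\mapsto P'(\mu+w)$, we have $\sigma_\ell\ge\kappa_n\eta$ for all $\ell<d$. Here $\kappa_n>0$ depends only on $n$.
\end{lemma}
\begin{proof}
If $P$ has no rows there is nothing to prove. Otherwise, let $\Orb$ be its orbit under strict equivalence. This is the set of all pencils with the size and the right minimal indices of $P$. As $\Orb$ is an orbit of a connected complex algebraic group, its closure $\mathcal X$ is an irreducible algebraic set, and $\mathcal Y:=\mathcal X\setminus\Orb$ is a proper algebraic subset \cite[Section 8.3]{Hum}. Apply Lemma \ref{lem:escape} in the Frobenius norm. We get $P'\in\Orb$ within distance $\eta$ of $P$ and at distance at least $\kappa\eta$ from $\mathcal Y$. There are finitely many such orbits for a given $n$, so $\kappa$ can be chosen to depend only on $n$.

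The shift $(A,E)\mapsto(A+\mu E,E)$ preserves $\Orb$ and $\mathcal Y$, and its inverse has norm at most $2$. Any staircase form of the shifted pencil is thus at distance at least $\kappa\eta/2$ from $\mathcal Y$. In this form, replace the least singular value $\sigma_\ell$ of $E_{\ell,\ell}$ by $\tau\sigma_\ell$. For $0<\tau\le1$ the staircase indices do not change, so the pencil stays in $\Orb$. For $\tau=0$ the space $\V_\ell$ is unchanged but $\dim\U_\ell$ drops, so the limit belongs to $\mathcal Y$. Hence $\sigma_\ell\ge\kappa\eta/2$.
\end{proof}

\begin{theorem}\label{th:mbupper}
For every $n$ there is a constant $C_n$ such that every nonzero complex $m\times n$ pencil with a nontrivial right null space and largest right minimal index $\ep$ satisfies
\[ \bmb(L)\le C_n\,u^{1/(\ep+1)}. \]
\end{theorem}
\begin{proof}
The letter $C$ denotes constants that depend only on $n$. In \eqref{split}, replace $P$ by the pencil $P'$ of Lemma \ref{lem:stairs}. This preserves the right minimal indices. By Lemma \ref{lem:round}, it is enough to find a minimal basis of $P'$ whose coefficient vectors are $(\eta^\ep/C)$-separated, and then to take $\eta=(Cnu)^{1/(\ep+1)}$.

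Let $\K_j$ be the space of polynomial null vectors of $P'$ of degree at most $j$, with the Euclidean norm of the coefficients, and let $\K_{-1}:=\{0\}$. The codimension of $\K_{j-1}+\la\K_{j-1}$ in $\K_j$ is the number $m_j$ of minimal indices equal to $j$. Let the $m_j$ columns of $N_j(\la)$ be an orthonormal basis of its orthogonal complement. The columns of $N_0,\ldots,N_\ep$ generate $\K_\ep$ over $\C[\la]$, and hence span the null space. Their number and degrees show that they form a minimal basis.

Fix $j$ with $m_j>0$, and fix $\mu$ with $|\mu|=1$. Consider a staircase form of $P'$ in the variable $w=\la-\mu$; its norm is at most $4$. In these coordinates, a null vector $x=\sum_{\ell\le j}x_\ell w^\ell$ satisfies
\[ Ax_0=0,\qquad Ax_\ell=-Ex_{\ell-1}\quad(1\le\ell\le j),\qquad Ex_j=0. \]
So $x_\ell\in\V_{\ell+1}$. Block $j+1$ of $x$ therefore equals $w^jc$ for some $c\in\ker E_{j+1,j+1}$, and it vanishes for $x\in\K_{j-1}+\la\K_{j-1}$. This kernel has dimension $m_j$. Take an orthonormal basis of it, place it in block $j+1$, and return to the coordinates of $P'$. We obtain a matrix $Y_\mu$ with orthonormal columns such that
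\[ Y_\mu^*N_j(\la)=(\la-\mu)^jR_\mu,\qquad Y_\mu^*N_i(\la)=0\quad(i<j), \]
for a constant $m_j\times m_j$ matrix $R_\mu$.

Conversely, by Lemmas \ref{lem:back} and \ref{lem:stairs}, every $c\in\ker E_{j+1,j+1}$ arises from a null vector $x^{j+1,c}\in\K_j$ of norm at most $C\eta^{-j}\|c\|$. The change of variable from $w$ to $\la$ only affects the constant. Projecting this vector orthogonally onto the span of the columns of $N_j$ does not change $c$ and does not increase the norm. Thus $R_\mu$ is invertible and $\|R_\mu^{-1}\|\le C\eta^{-j}$.

Now let $\mu$ range over the $(j+1)$th roots of unity. The polynomials $(\la-\mu)^j$ then form a basis of the polynomials of degree at most $j$. Fixed linear combinations of the matrices $R_\mu^{-1}Y_\mu^*$ give matrices $B_0,\ldots,B_j$ with
\[ B_\ell N_j(\la)=\la^\ell I_{m_j},\qquad B_\ell N_i(\la)=0\quad(i<j),\qquad\|B_\ell\|\le C\eta^{-j}. \]
For each coefficient vector of $N_j$, one row of one $B_\ell$ takes the value $1$ on that vector and vanishes on all other coefficient vectors of $N_0,\ldots,N_j$. Its distance from their span is therefore at least $\eta^j/C$. All coefficient vectors have norm at most $1$. Listed by increasing $j$, they are $(\eta^\ep/C)$-separated, as required.
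\end{proof}

\section{Numerical aspects}\label{Sec:Numerics}

\subsection{An example in double precision}

The smallest pencil of Section \ref{Sec:MB} is
\[ L_{1,\delta}(\la)=\begin{bmatrix}-\delta&1+\delta+\la&0\\-(2+\la)&-\delta(2+\la)&2+\la\end{bmatrix}, \]
and it already forces a backward error of order $\sqrt u$.

For a stronger effect, take IEEE double precision, with $u=2^{-53}$, and let $\ep=6$ and $\delta=2^{-8}$. The hypotheses of Theorem \ref{th:mblower} hold, and all nonzero coefficients of the $7\times8$ pencil $L_{6,\delta}$ are signed powers of two. Exactly one scalar coefficient of the minimal basis \eqref{exact} is not representable, namely the constant term $1+2^{-48}+2^{-56}$ of $x_7$. After rounding it, the residual has the single nonzero entry $-2^{-56}(2+\la)$. Nevertheless, this vector and every other double precision output have relative backward error at least
\[ \frac{2^{-8}}{60\cdot7\cdot3}>3\cdot10^{-6}. \]
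A small residual, such as those reported in \cite{NVD}, is thus not a certificate of a small backward error.

\subsection{A note on the required precision}

Suppose that a backward error $\eta$ is prescribed. For $(\ep+1)\times(\ep+2)$ pencils with the single right minimal index $\ep\ge1$, Corollary \ref{cor:mblower} and Theorem \ref{th:rpupper} show that
\[ t=(\ep+1)\log_2(1/\eta)+O(1) \]
bits per stored real number are necessary and sufficient in the worst case, as $\eta\to0$. By Theorem \ref{th:mbupper}, this many bits suffice for every pencil whose largest right minimal index is $\ep$. Here and below, the term $O(1)$ depends on the size of the pencil.

For root polynomials of largest order $k\ge3$, the worst case requires at least $\frac{k-2}{4}\log_2(1/\eta)-O(1)$ bits, and $(2k-1)\log_2(1/\eta)+O(1)$ bits always suffice.

These counts refer to the output. Iterative refinement in extended precision cannot avoid them if the result is finally rounded to the working precision.

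\section{Conclusions}\label{Sec:Conclusion}

The backward stability of the staircase algorithm cannot be extended from the indices to the floating point coefficients of the vectors, by the method of \cite{NVD} or by any other. For minimal bases with largest index $\ep\ge1$, the best attainable backward error has exactly the order $u^{1/(\ep+1)}$ in the worst case. For root polynomials with largest order $k$, the best exponent is of order $1/k$. These lower bounds do not exclude forward or mixed stability, and they do not apply to implicit representations such as the staircase form itself.

We leave the following questions open.
\begin{enumerate}
\item For root polynomials, the exact exponent between $1/(2k-1)$ and $4/(k-2)$ is unknown. In particular, our bounds do not decide whether backward stability is possible for $k\le6$, apart from the existence of suitable outputs for $k=1$.
\item Our upper bounds show that good outputs exist. We have not given a floating point algorithm that finds them.
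\item The constant in Theorem \ref{th:mbupper} is not explicit, and its proof needs complex perturbations. The proof of Theorem \ref{th:rpupper} works equally over the real numbers, but we do not know whether the exponent $1/(\ep+1)$ holds for real perturbations of real pencils with several minimal indices.
\end{enumerate}

\end{document}
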